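\documentclass[12pt,a4paper]{article}
\usepackage{geometry,times,amssymb,amsmath,amsthm,natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rgh}{\rho_{\{g,h\}}}
\newcommand{\rup}{\overline{\rho}_{\{g,h\}}}
\newcommand{\rlo}{\underline{\rho}_{\{g,h\}}}
\newcommand{\xm}{x_{\max}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Bounds for Generalized Spearman Correlation\\ Given a Quadrant Probability}
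\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McNeil, Ne\v{s}lehov\'a and Smith found the range, over all copulas, of the generalized Spearman correlation defined by two functions on the unit interval. Their theorem is refined to the copulas that assign a prescribed probability to one product set, such as a quadrant. Sharp upper and lower bounds are derived for all standardized square integrable functions, with no monotonicity or smoothness conditions. Each differs from the unconstrained bound by the integral of an explicit increasing rearrangement. When the transformed variables have continuous distributions, as in the original theorem, all copulas attaining the bounds are identified, as are the probabilities that leave the original bounds unchanged. The results give the exact region of any generalized Spearman correlation and Blomqvist's beta, which is worked out for angularity, cruciformity and the cosine correlations of all orders.
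\end{abstract}

\noindent\textbf{Keywords:} Blomqvist's beta, Copulas, Correlation bounds, Exact region, Non-monotonic dependence, Total variation, Uniform-distribution-preserving transformations

\section{Introduction}

Two variables often show a monotonic trend and a non-monotonic pattern at the same time, and a model then has to reproduce a measure of each. The two measures cannot be chosen freely. For instance, the measure of u-shaped dependence known as angularity can be as large as $0.968$, but it will turn out to be less than $0.721$ whenever Blomqvist's beta equals $0.8$. Bounds that treat one measure at a time do not reveal such restrictions.

Let $X$ and $Y$ be continuous random variables and let $(U,V)=(F_X(X),F_Y(Y))$ have copula $C$. For functions $g$ and $h$ on $[0,1]$ with mean zero and variance one, \citet{MNS} study the generalized Spearman correlation $\rgh(C)=\E\{g(U)h(V)\}$. Write $F_g$ and $F_h$ for the distribution functions of $g(U)$ and $h(V)$. For piecewise continuous and strictly monotonic $g$ and $h$, their Theorem~1 gives the sharp bounds
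\begin{equation}\label{eq:old}
\rup=\int_0^1F_g^{-1}(t)F_h^{-1}(t)\,\rd t,\qquad
\rlo=\int_0^1F_g^{-1}(t)F_h^{-1}(1-t)\,\rd t .
\end{equation}
The upper bound is attained when $T_g(U)=T_h(V)$, where $T_g=F_g\circ g$ and $T_h=F_h\circ h$ are uniform-distribution-preserving (udp) transformations.

This article has two aims. The first is to replace the two numbers in~\eqref{eq:old} by two curves, namely the sharp bounds for $\rgh$ at each value of $\theta=\P(U\in A,V\in B)$, where $A$ and $B$ are arbitrary Borel sets. Theorem~\ref{thm:bounds} does this for all standardized square integrable $g$ and $h$, and the extreme values of the curves are the bounds~\eqref{eq:old}. The second aim is to describe all copulas that attain the new bounds. Theorem~\ref{thm:copulas} does this when $F_g$ and $F_h$ are continuous, which covers the setting of \citet{MNS}.

If $g$ and $h$ are monotonic and $A\times B$ is a quadrant, the answer is classical. The copulas with a given value at one point have a largest and a smallest element \citep[Theorem~3.2.3]{Nelsen}, and these are extremal for every functional that respects the concordance order. \citet{NQRU}, \citet{Tankov} and \citet{KKMO} build on this fact. The argument is not available here, because $\rgh$ does not in general respect the concordance order. Passing to $(T_g(U),T_h(V))$ restores monotonicity, but the copula of that pair does not determine $\theta$.

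For general functionals, constrained bounds can be expressed as infinite-dimensional dual problems \citep{BKLP}. Explicit exact regions have been found for particular pairs of measures; recent examples are in \citet{AR}, \citet{OR} and \citet{Rockel}. The closest is the region of Spearman's rho and cruciformity due to \citet{AD}, which neither implies nor follows from our results. In economics, \citet{COQ} study a related matching problem with one continuous and one binary characteristic and a different surplus function. We know of no earlier formula for the constrained bounds with arbitrary $g$ and $h$.

Our main step is a pointwise improvement of the Fr\'echet--Hoeffding bound for the copula of $(T_g(U),T_h(V))$. It reduces the problem to approximating a function of one variable under a total variation constraint, and we show that nothing is lost in the reduction. The remaining ideas have precedents. Total variation problems are solved level by level, with a comparison principle to fit the levels together, as in \citet{CD}. Their solutions flatten peaks and troughs, as do the estimators of \citet{MG}. Slicing a difference of distribution functions into levels is also familiar from matching on the line \citep{ABKKS}.

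Section~\ref{sec:def} introduces the quantities that enter the bounds. Section~\ref{sec:bounds} states the bounds and describes the copulas attaining them. Section~\ref{sec:appl} treats basis correlations and ends with an outlook. Technical lemmas and proofs are collected in the Appendix.

\section{Generalized Spearman correlation under a constraint}\label{sec:def}

\subsection{Definitions and assumptions}

Fix Borel sets $A,B\subset[0,1]$ with Lebesgue measures $|A|,|B|\in(0,1)$. For $(U,V)\sim C$, the probability $\theta(C)=\P(U\in A,V\in B)$ lies in
\[
\Theta=\bigl[\max(|A|+|B|-1,0),\ \min(|A|,|B|)\bigr].
\]
When $A=B=[0,1/2]$, Blomqvist's beta is $\beta=4\theta-1$. The following normalization is in force throughout.

\begin{assump}\label{as:1}
The functions $g,h\in\mathcal L^2([0,1])$ are standardized, that is, $\int_0^1g=\int_0^1h=0$ and $\int_0^1g^2=\int_0^1h^2=1$.
\end{assump}

Statements about strictness and uniqueness need a second assumption. It holds whenever $g$ and $h$ are piecewise continuous and strictly monotonic, since they then take each value finitely often.

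\begin{assump}\label{as:2}
The distribution functions $F_g$ and $F_h$ are continuous.
\end{assump}

Let $Z_1,Z_2$ be independent uniform variables, independent of $(U,V)$, and put
\begin{equation}\label{eq:xi}
\begin{aligned}
\xi&=(1-Z_1)F_g(g(U)-)+Z_1F_g(g(U)),& I&=\one\{U\in A\},\\
\eta&=(1-Z_2)F_h(h(V)-)+Z_2F_h(h(V)),& J&=\one\{V\in B\}.
\end{aligned}
\end{equation}
Then $\xi$ and $\eta$ are uniform, with $g(U)=F_g^{-1}(\xi)$ and $h(V)=F_h^{-1}(\eta)$ almost surely \citep{Ru}. Under Assumption~\ref{as:2} we simply have $\xi=T_g(U)$ and $\eta=T_h(V)$. The laws of $(\xi,I)$ and $(\eta,J)$ do not depend on $C$. They are described by the non-decreasing functions
\[
a(t)=\P(\xi\le t,I=1),\quad b(t)=\P(\eta\le t,J=1),\quad \bar a(t)=t-a(t),\quad \bar b(t)=t-b(t),
\]
which are Lipschitz with derivatives in $[0,1]$. With $y_+=\max(y,0)$, define
\begin{equation}\label{eq:thetapm}
\theta_-=\int_0^1\{a'(t)+b'(t)-1\}_+\,\rd t\ \le\ \theta_+=\int_0^1\min\{a'(t),b'(t)\}\,\rd t .
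\end{equation}
Finally, let $\sigma=\rd F_g^{-1}\otimes\rd F_h^{-1}$. This measure on $(0,1)^2$ is finite on compact sets. Under Assumption~\ref{as:2} both quantile functions are strictly increasing, so that $\sigma$ has full support.

\subsection{The imbalance function and its excursions}\label{sec:exc}

We call $\delta=a-b=\bar b-\bar a$ the \emph{imbalance function}. It satisfies $\delta(0)=0$ and $\delta(1)=|A|-|B|$, and its total variation is
\begin{equation}\label{eq:TV}
\TV(\delta)=\int_0^1|a'-b'|=|A|+|B|-2\theta_+ .
\end{equation}
Let $D(s,t)$ be the closed interval whose endpoints, in either order, are
\[
D_1(s,t)=a(s)-b(t),\qquad D_2(s,t)=\bar b(t)-\bar a(s)=D_1(s,t)-(s-t).
\]
If $t\le w\le s$ then $D_2(s,t)\le\delta(w)\le D_1(s,t)$, and both inequalities are reversed if $s\le w\le t$. Hence
\begin{equation}\label{eq:between}
\delta(w)\in D(s,t)\quad\text{whenever}\quad\min(s,t)\le w\le\max(s,t).
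\end{equation}
For $c\in\R$ consider the open set $\mathsf N_c=\{(s,t)\in(0,1)^2:c\notin D(s,t)\}$. By~\eqref{eq:between}, both coordinates of a point of $\mathsf N_c$ lie in the same component of $\{\delta\ne c\}$. Thus $\mathsf N_c$ is a chain of pieces along the diagonal.

\begin{definition}\label{def:price}
A level $c\notin\{\delta(0),\delta(1)\}$ is \emph{regular} if $\delta-c$ has finitely many zeros $z_1<\dots<z_n$, where $n=n(c)\ge0$, and changes sign at each of them. At a regular level:
\begin{enumerate}
\item[(i)] the \emph{excursions} are the intervals $(z_i,z_{i+1})$, $1\le i<n$, and the \emph{weight} of the $i$th excursion is $\sigma\bigl(\mathsf N_c\cap(z_i,z_{i+1})^2\bigr)$;
\item[(ii)] for $0\le\ell\le\lfloor n/2\rfloor$, $W_\ell(c)$ is the least total weight of $\ell$ excursions no two of which are adjacent;
\item[(iii)] the \emph{prices} are $p_\ell(c)=W_\ell(c)-W_{\ell-1}(c)$ for $1\le\ell\le\lfloor n/2\rfloor$.
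\end{enumerate}
\end{definition}

For example, three excursions with weights $w_1,w_2,w_3$ give $p_1=\min(w_1,w_2,w_3)$ and $p_2=w_1+w_3-p_1$.

\begin{proposition}\label{prop:price}
Almost every level is regular, and
\[
\xm:=\int_\R\lfloor n(c)/2\rfloor\,\rd c=\min(|A|,|B|)-\theta_+ .
\]
The prices are finite and measurable in $c$, and $0\le p_1(c)\le p_2(c)\le\cdots$. They are strictly positive if $\sigma$ has full support.
\end{proposition}

We now pool the prices of all levels and arrange them in increasing order.

\begin{definition}\label{def:Gamma}
For $0<y<\xm$ and $0\le x\le\xm$ let
\[
p^*(y)=\inf\Bigl\{\lambda\ge0:\int_\R\#\{\ell:p_\ell(c)\le\lambda\}\,\rd c\ge y\Bigr\},\qquad
\Gamma(x)=\int_0^xp^*(y)\,\rd y .
\]
We write $\Gamma_{A,B}$ when the sets need to be specified.
\end{definition}

\section{Bounds for generalized Spearman correlation}\label{sec:bounds}

\subsection{The constrained bounds}

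\begin{theorem}\label{thm:bounds}
Let Assumption~\ref{as:1} hold and let $\theta\in\Theta$. The values of $\rgh(C)$ over the copulas with $\theta(C)=\theta$ form the closed interval $[\rlo(\theta),\rup(\theta)]$, where
\begin{equation}\label{eq:main}
\rup(\theta)=\int_0^1F_g^{-1}(t)F_h^{-1}(t)\,\rd t-
\begin{cases}
\Gamma_{A,B^c}(\theta_--\theta),&\theta<\theta_-,\\
0,&\theta_-\le\theta\le\theta_+,\\
\Gamma_{A,B}(\theta-\theta_+),&\theta>\theta_+,
\end{cases}
\end{equation}
and $\rlo(\theta)=-\overline\rho_{\{g,-h\}}(\theta)$. If Assumption~\ref{as:2} also holds, then $\rup(\theta)<\rup$ for every $\theta\in\Theta\setminus[\theta_-,\theta_+]$.
\end{theorem}

In words, $\theta$ can be raised to $\theta_+$ without any loss of correlation. A further increase has to be paid for at the prices of Definition~\ref{def:price}, starting with the cheapest. Bounds for linear combinations need no rearrangement.

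\begin{corollary}\label{cor:support}
Under Assumption~\ref{as:1}, for every $\lambda\ge0$,
\[
\max_C\bigl\{\rgh(C)+\lambda\theta(C)\bigr\}=\rup+\lambda\theta_++\int_\R\sum_\ell\{\lambda-p_\ell(c)\}_+\,\rd c .
\]
\end{corollary}

Negative $\lambda$ is handled by replacing $B$ with $B^c$, which turns $\theta$ into $|A|-\theta$.

\begin{remark}
Because $g$ and $h$ are arbitrary, the corollary also determines a four-dimensional region. Let $g_2,h_2$ be the standardized indicators of $A,B$, and let $g_1\ne\pm g_2$ and $h_1\ne\pm h_2$ be standardized. For $c_{11}\neq0$,
\[
\sum_{j,k=1}^2c_{jk}\,g_j(u)h_k(v)=(c_{11}g_1+c_{21}g_2)(u)\Bigl(h_1+\frac{c_{12}}{c_{11}}h_2\Bigr)(v)+\Bigl(c_{22}-\frac{c_{12}c_{21}}{c_{11}}\Bigr)g_2(u)h_2(v).
\]
The expectation of the first term is a positive multiple of a generalized Spearman correlation, and that of the second is affine in $\theta$. Corollary~\ref{cor:support} therefore gives the support function of the set of attainable matrices $(\rho_{\{g_j,h_k\}})_{j,k\le2}$, the case $c_{11}=0$ following by continuity.
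\end{remark}

\subsection{Copulas attaining the bounds}\label{sec:copulas}

By a \emph{coupling} we mean any random vector $(\xi,I,\eta,J)$ in which $(\xi,I)$ and $(\eta,J)$ have the same laws as in~\eqref{eq:xi}. A coupling is turned into a copula by drawing $U$ from its conditional law given $(\xi,I)$ and $V$ from its conditional law given $(\eta,J)$. This is the stochastic inversion of \citet{MNS}, carried out separately within $A$, $A^c$, $B$ and $B^c$.

\begin{definition}\label{def:flat}
A \emph{flattening} is a continuous function $m$ on $[0,1]$ that agrees with $\delta$ at $0$ and $1$ and is constant on each component of $\{m\ne\delta\}$. These components are its \emph{flat intervals}. To define the \emph{$m$-coupling}, take independent uniform variables $\xi$ and $Z$ and put $I=\one\{Z\le a'(\xi)\}$.
\begin{enumerate}
\item[(i)] If $m(\xi)=\delta(\xi)$, put $\eta=\xi$ and $J=\one\{Z\le b'(\xi)\}$.
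\item[(ii)] If $\xi$ lies in a flat interval $(z,z')$ on which $m=c$, put $J=I$. Let $\eta$ be the smallest $t\in[z,z']$ that solves $D_1(\xi,t)=c$ if $I=1$, or $D_2(\xi,t)=c$ if $I=0$.
\end{enumerate}
\end{definition}

The flattening we need is built level by level. For $0<x<\xm$ put $\lambda=p^*(x)$ and choose a measurable integer-valued function $\ell(c)$ with
\begin{equation}\label{eq:select}
\#\{i:p_i(c)<\lambda\}\le\ell(c)\le\#\{i:p_i(c)\le\lambda\},\qquad\int_\R\ell(c)\,\rd c=x .
\end{equation}
The integrals of the two counts bracket $x$, so it suffices to use one count below a suitable level and the other above it. At each regular level select $\ell(c)$ non-adjacent excursions of total weight $W_{\ell(c)}(c)$. Let $\chi_c:[0,1]\to\{-1,1\}$ be the right-continuous step function that equals $-\sgn(\delta-c)$ on the selected excursions and $\sgn(\delta-c)$ on the other components of $\{\delta\neq c\}$. Set
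\begin{equation}\label{eq:mx}
m_x(s)=\sup\{c\text{ regular}:\chi_c(s)=1\}.
\end{equation}

\begin{theorem}\label{thm:copulas}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] For $0<x<\xm$, the function $m_x$ is a flattening and does not depend on the choices made. As $x\uparrow\xm$ it converges uniformly to a flattening $m_{\xm}$.
\item[(ii)] If $\theta>\theta_+$, a copula satisfies $\theta(C)=\theta$ and $\rgh(C)=\rup(\theta)$ if and only if $(T_g(U),I,T_h(V),J)$ has the law of the $m_{\theta-\theta_+}$-coupling.
\item[(iii)] If $\theta_-\le\theta\le\theta_+$, a copula with $\theta(C)=\theta$ attains $\rup(\theta)$ if and only if $T_g(U)=T_h(V)$ almost surely.
\end{enumerate}
The case $\theta<\theta_-$ is obtained by replacing $(B,\theta)$ with $(B^c,|A|-\theta)$, and the lower bound by replacing $h$ with $-h$.
\end{theorem}

Outside the flat intervals, an extremal copula in~(ii) stays on the set $\{T_g(u)=T_h(v)\}$ of the unconstrained problem. Over a flat interval of height $c$, its mass moves to $\{D_1(T_g(u),T_h(v))=c\}$ within $A\times B$ and to $\{D_2(T_g(u),T_h(v))=c\}$ within $A^c\times B^c$. When there is only one peak to flatten, the construction does not involve $\sigma$.

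\begin{corollary}\label{cor:peak}
Let Assumption~\ref{as:1} hold and let $0\le x\le\xm$. If $\delta$ is first non-decreasing and then non-increasing, $\rup(\theta_++x)$ is attained by the $m$-coupling with $m=\min(\delta,\max\delta-x)$. If $\delta$ is first non-increasing and then non-decreasing, the same holds with $m=\max(\delta,\min\delta+x)$.
\end{corollary}

\begin{example}[Monotonic functions and a quadrant]
Let $g$ and $h$ be strictly increasing, $A=[0,u_0]$ and $B=[0,v_0]$. Then $\theta_\pm=\min(u_0,v_0)$, and the pair $(A,B^c)$ has imbalance $\min(t,u_0)-(t-v_0)_+$. Truncating it at height $\theta$ gives $V=U+v_0-\theta$ on $(\theta,u_0)$, $V=U-u_0+\theta$ on $(u_0,u_0+v_0-\theta)$ and $V=U$ elsewhere. This is the shuffle in \citet[Theorem~3.2.3]{Nelsen}.
\end{example}

\begin{example}[Competing excursions]
For Spearman's rho, $\sigma$ is $12$ times Lebesgue measure. Take $A=B=[1/3,2/3]$, so that $\theta_\pm=1/3$. The imbalance of $(A,B^c)$ has slopes $-1,1,-1$ on the three thirds of $[0,1]$. The level $c=-u$, $0<u<1/3$, has two adjacent excursions, of depths $1/3-u$ and $u$. The piece of $\mathsf N_c$ over an excursion of depth $d$ consists of two squares and two half-squares of side $d$. The only price is therefore $36\min(u,1/3-u)^2$, whence $p^*(y)=9y^2$. If the central square has probability $\theta$, the largest value of Spearman's rho is $1-3(1/3-\theta)^3$.
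\end{example}

\section{Applications and outlook}\label{sec:appl}

\subsection{Basis correlations and Blomqvist's beta}

In this subsection $A=B=[0,1/2]$. The cosine correlation $\rho^\Omega_{jk}$ and the Legendre correlation $\rho^\Lambda_{jk}$ are obtained by taking for $g$ and $h$ the members of orders $j,k\ge1$ of the systems
\[
\Omega_j(u)=(-1)^j\sqrt2\cos(j\pi u),\qquad\Lambda_j(u)=\sqrt{2j+1}\,P_j(2u-1),
\]
where $P_j$ is the Legendre polynomial.

For $e\in[-1,1]$ let $q_e(v)=(v-e)/(1+e)$ on $(-1,e)$ and $q_e(v)=(v-e)/(1-e)$ on $(e,1)$. For $\beta,e,f\in[-1,1]$ put $K(\beta;e,f)=0$ if $\beta\le1-|e-f|$, and otherwise
\begin{equation}\label{eq:K}
K(\beta;e,f)=r\int_{-1}^1\bigl\{\sin(\pi rq_e(v))-\sin(\pi rq_f(v))\bigr\}^2\rd v,\qquad r=\frac12-\frac{1-\beta}{2|e-f|}.
\end{equation}
The integral is elementary because $q_e$ and $q_f$ are piecewise linear.

\begin{proposition}[Cosine basis]\label{prop:cos}
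Let $j,k\ge1$ and $e_j=\sin(j\pi/2)/j$. A copula with Blomqvist's beta $\beta\in[-1,1]$ and $\rho^\Omega_{jk}=\rho$ exists if and only if
\[
-1+K(\beta;e_j,-e_k)+K(-\beta;e_j,e_k)\le\rho\le1-K(\beta;e_j,e_k)-K(-\beta;e_j,-e_k).
\]
In particular, $\rho^\Omega_{jk}=1$ is possible exactly when $|e_j+e_k|-1\le\beta\le1-|e_j-e_k|$.
\end{proposition}

\begin{proposition}[Legendre polynomial basis]\label{prop:leg}
Let $\beta\in[-1,1]$ be the value of Blomqvist's beta.
\begin{enumerate}
\item[(i)] The attainable values of the angularity $\rho_{12}^\Lambda$ are exactly those with
\[
|\rho^\Lambda_{12}|\le\frac{\sqrt{15}}8\bigl(2-|\beta|^3\bigr).
\]
\item[(ii)] If $j$ and $k$ are even, the bounds~\eqref{eq:old} for $\rho^\Lambda_{jk}$ remain sharp for every $\beta$. This applies to the cruciformity $\rho_{22}^\Lambda$.
\item[(iii)] The value $\rho^\Lambda_{33}=1$ is attainable if and only if $\beta\ge1-4(2-\sqrt3)/\sqrt5\approx0.521$.
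\end{enumerate}
\end{proposition}

\subsection{Outlook}

Theorem~\ref{thm:bounds} can also be read in the opposite direction. With $A=[0,u]$ and $B=[0,v]$, the values of $C(u,v)$ among copulas with $\rgh(C)=\rho$ are exactly
\[
\bigl\{\theta\in\Theta:\rlo(\theta)\le\rho\le\rup(\theta)\bigr\}.
\]
This gives best-possible pointwise bounds on a copula, and so on joint tail probabilities, from one measure of non-monotonic dependence. The corresponding bounds of \citet{NQRU} and \citet{Tankov} require a measure that respects the concordance order.

The method relies on the imbalance being scalar. With several prescribed probabilities it becomes vector-valued, and our argument no longer separates into levels. We do not treat that problem, or the region of $\rgh$ and Spearman's rho for general $g$ and $h$.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
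\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section*{Appendix: Supplementary Material}

\section{Technical foundations}

We use two facts about a continuous function $f$ on $[0,1]$. First, by the theorem of \citet{Banach}, $c\mapsto\#\{f=c\}$ is measurable with integral $\TV(f)$. Second, $f$ has at most countably many local extreme values, since each is the maximum or minimum of $f$ over an interval with rational endpoints. The proof of Proposition~\ref{prop:price} in Section~\ref{sec:proofs} does not depend on the lemmas below.

\subsection{Reduction to functions of one variable}

For a coupling, let $H$ be the distribution function of $(\xi,\eta)$. We call
\[
\int\{\min(s,t)-H(s,t)\}\,\sigma(\rd s,\rd t)
\]
its \emph{deficit}.

\begin{lemma}\label{lem:reduce}
A copula with $\theta(C)=\theta$ and $\rgh(C)=\rho$ exists if and only if there is a coupling with $\P(I=J=1)=\theta$ and deficit $\rup-\rho$.
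\end{lemma}

\begin{proof}
A copula gives a coupling through~\eqref{eq:xi}. Conversely, given a coupling, draw $U$ and $V$ as described in Section~\ref{sec:copulas}. Then $(U,\xi,I)$ and $(V,\eta,J)$ have the same laws as in~\eqref{eq:xi}. In both cases $U$ and $V$ are uniform, $\theta(C)=\P(I=J=1)$, and $\rgh(C)$ is the covariance of $F_g^{-1}(\xi)$ and $F_h^{-1}(\eta)$. By the covariance identity of \citet{Hoeffding}, this covariance is $\int\{H(s,t)-st\}\,\rd\sigma$. The choice $H(s,t)=\min(s,t)$ gives $\rup$, and we subtract.
\end{proof}

The \emph{net flow} of a coupling is the function $m(s)=\E[(I-J)\one\{\xi\le s\}]$. It is Lipschitz, agrees with $\delta$ at $0$ and $1$, and satisfies $m'(\xi)=\E(I-J\mid\xi)$. Therefore, by~\eqref{eq:TV},
\begin{equation}\label{eq:flowTV}
\TV(m)\le\P(I\ne J)=|A|+|B|-2\theta=\TV(\delta)-2(\theta-\theta_+),
\end{equation}
where $\theta=\P(I=J=1)$.

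\begin{lemma}\label{lem:pointwise}
A coupling with net flow $m$ satisfies, for all $s,t\in(0,1)$,
\begin{equation}\label{eq:pointwise}
\min(s,t)-H(s,t)\ge\dist\bigl(m(s),D(s,t)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $D_1(s,t)-m(s)=\E[J(\one\{\xi\le s\}-\one\{\eta\le t\})]$. This is at most $\P(\xi\le s,\eta>t)=s-H$ and at least $-\P(\xi>s,\eta\le t)=-(t-H)$. Writing $\Delta\ge0$ for the left-hand side of~\eqref{eq:pointwise}, we obtain
\[
D_1-(s-t)_+-\Delta\le m(s)\le D_1+(t-s)_++\Delta .
\]
Since $D_2=D_1-(s-t)$, the outer expressions are $\min D-\Delta$ and $\max D+\Delta$.
\end{proof}

\begin{lemma}\label{lem:coupling}
Every flattening $m$ is $1$-Lipschitz. The $m$-coupling is a coupling with net flow $m$, and it gives equality in~\eqref{eq:flowTV} and~\eqref{eq:pointwise}.
\end{lemma}

\begin{proof}
If $s<t$ are not in the same flat interval, there are $s\le s'\le t'\le t$ with $m(s)=\delta(s')$ and $m(t)=\delta(t')$. Hence $m$ is $1$-Lipschitz, as $\delta$ is, and $m'=\delta'\one\{m=\delta\}$ almost everywhere.

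The pair $(\xi,I)$ has the required law by construction, and so does $(\eta,J)$ off the flat intervals. On a flat interval $(z,z')$ of height $c$ we have $\delta(z)=\delta(z')=c$. Thus $\rd a$ and $\rd b$ give it the same mass, and so do $\rd\bar a$ and $\rd\bar b$. The equations in Definition~\ref{def:flat}(ii) read
\[
a(\xi)-a(z)=b(\eta)-b(z),\qquad\bar a(\xi)-\bar a(z)=\bar b(\eta)-\bar b(z).
\]
They define the increasing maps that carry $\rd a$ to $\rd b$ and $\rd\bar a$ to $\rd\bar b$ on $(z,z')$. So we have a coupling. Moreover $\E(I-J\mid\xi)=m'(\xi)$ and $\P(I\ne J\mid\xi)=|m'(\xi)|$, which identifies the net flow and gives equality in~\eqref{eq:flowTV}.

For $s,t$ in the same flat interval $(z,z')$,
\begin{equation}\label{eq:H}
H(s,t)=z+\min\{a(s)-a(z),b(t)-b(z)\}+\min\{\bar a(s)-\bar a(z),\bar b(t)-\bar b(z)\}.
\end{equation}
It follows that $s-H=(D_1-c)_++(c-D_2)_+$ and $t-H=(D_2-c)_++(c-D_1)_+$. The first expression is $\dist(c,D)$ when $s\le t$, and the second is $\dist(c,D)$ when $t\le s$.

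For all other $s,t$, let $w$ be the point nearest to $s$ at which $m=\delta$ in the closed interval between $s$ and $t$. The events $\{\xi\le w\}$ and $\{\eta\le w\}$ coincide almost surely, so $H(s,t)=\min(s,t)$. Also $m(s)=\delta(w)\in D(s,t)$ by~\eqref{eq:between}. Both sides of~\eqref{eq:pointwise} therefore vanish.
\end{proof}

\subsection{Solution of the one-dimensional problem}

In this subsection $\sigma$ may be any Borel measure on $(0,1)^2$ that is finite on compact sets; Section~\ref{sec:exc} uses nothing more. For continuous $m$ define
\begin{equation}\label{eq:layer}
\begin{aligned}
\cE(m)&=\int\dist\bigl(m(s),D(s,t)\bigr)\,\rd\sigma\\
&=\int_\R\sigma\bigl\{(s,t)\in\mathsf N_c:(m(s)-c)(\delta(s)-c)<0\bigr\}\,\rd c .
\end{aligned}
\end{equation}
The second equality is Tonelli's theorem. Indeed $\delta(s)\in D(s,t)$, so the distance is the length of the set of $c\notin D(s,t)$ lying strictly between $m(s)$ and $\delta(s)$.

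Under the product of Lebesgue and counting measure, $(c,i)\mapsto p_i(c)\ge0$ has increasing rearrangement $p^*$. Its integral over a set of measure at least $x$ is therefore at least $\Gamma(x)$. As $W_\ell=p_1+\dots+p_\ell$, every measurable integer-valued $\ell(c)$ between $0$ and $\lfloor n(c)/2\rfloor$ satisfies
\begin{equation}\label{eq:bathtub}
\int_\R\ell(c)\,\rd c\ge x\quad\Longrightarrow\quad\int_\R W_{\ell(c)}(c)\,\rd c\ge\Gamma(x).
\end{equation}
Equality holds for the choice~\eqref{eq:select}.

\begin{lemma}\label{lem:count}
Let $c$ be regular and let $f:[0,1]\to\R$ satisfy $f\cdot(\delta-c)>0$ at $0$ and $1$. Call an excursion \emph{reversed} if $f\cdot(\delta-c)\le0$ throughout it. If the reversed excursions form $\ell$ maximal runs of consecutive excursions, then their total weight is at least $W_\ell(c)$, and $f$ changes sign at least $n(c)-2\ell$ times.
\end{lemma}

\begin{proof}
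The first excursions of the runs are pairwise non-adjacent, which gives the first claim. For the second we may assume $n=n(c)\ge1$. Choose a point in each of the $n+1$ components of $\{\delta\ne c\}$, as follows. In the two outer components and in each non-reversed excursion, choose one with $f\cdot(\delta-c)>0$. In each reversed excursion, choose any point. Give these points the sign of $\delta-c$ and the opposite sign, respectively. Two consecutive signs differ unless exactly one of the two components is reversed, and this happens $2\ell$ times. The signs therefore alternate $n-2\ell$ times, and $f$ has the assigned sign wherever it is non-zero.
\end{proof}

In Lemma~\ref{lem:count} a zero of $f$ on a reversed excursion is counted with the sign opposite to that of $\delta-c$. In both applications below $f$ has no such zeros, so the sign changes are strict.

\begin{lemma}\label{lem:lower}
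Let $0\le x\le\xm$. If $m$ is continuous, agrees with $\delta$ at $0$ and $1$, and $\TV(m)\le\TV(\delta)-2x$, then $\cE(m)\ge\Gamma(x)$.
\end{lemma}

\begin{proof}
Almost every $c$ is regular and is not a local extreme value of $m$. For such $c$ apply Lemma~\ref{lem:count} to $f=m-c$, and let $\ell(c)$ be the number of runs. This number is measurable in $c$, since reversal can be tested at rational points. On a reversed excursion $(m-c)(\delta-c)<0$, because a zero of $m-c$ there would be a local extremum. Hence the integrand in the second line of~\eqref{eq:layer} is at least $W_{\ell(c)}(c)$, and $\#\{m=c\}\ge n(c)-2\ell(c)$. Integration gives $\TV(m)\ge\TV(\delta)-2\int\ell(c)\,\rd c$. So $\int\ell(c)\,\rd c\ge x$, and~\eqref{eq:bathtub} applies.
\end{proof}

\begin{lemma}\label{lem:exist}
For each $x\in[0,\xm]$ there is a flattening $m$ with
\begin{equation}\label{eq:opt}
\TV(m)\le\TV(\delta)-2x,\qquad\cE(m)\le\Gamma(x).
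\end{equation}
If $\sigma$ has full support, every such flattening gives equality in both places. In that case one may take $m=m_x$ when $0<x<\xm$, and any uniform limit point of $m_y$ as $y\uparrow\xm$ when $x=\xm>0$.
\end{lemma}

\begin{proof}
For $x=0$ take $m=\delta$. In Steps 1--3 we assume that $\sigma$ has full support and $0<x<\xm$, and we use the notation of~\eqref{eq:select} and~\eqref{eq:mx}.

\emph{Step 1: $\chi_c$ is optimal at its own level.} For regular $c$, let $\mathcal X_c$ be the set of right-continuous step functions $\chi:[0,1]\to\{-1,1\}$ that equal $\sgn(\delta-c)$ at $0$ and $1$. With $N(\chi)$ the number of jumps, put
\[
\Phi_c(\chi)=\frac\lambda2N(\chi)+\sigma\{\chi(s)=1,\ \max D(s,t)<c\}+\sigma\{\chi(s)=-1,\ \min D(s,t)>c\}.
\]
By~\eqref{eq:between}, the last two terms add up to $\sigma\{(s,t)\in\mathsf N_c:\chi(s)(\delta(s)-c)<0\}$. Lemma~\ref{lem:count} gives
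\[
\Phi_c(\chi)\ge\frac\lambda2n(c)+\min_\ell\{W_\ell(c)-\lambda\ell\}.
\]
The prices are non-decreasing in $\ell$, so $\ell(c)$ attains the minimum.

The jump set $\mathsf Z_c$ of $\chi_c$ consists of the $n(c)-2\ell(c)$ zeros of $\delta-c$ that are not endpoints of selected excursions. Hence $\chi_c$ attains the lower bound and minimizes $\Phi_c$ over $\mathcal X_c$, with a finite value. Note also that $\chi_c=\sgn(\delta-c)$ on a punctured neighbourhood of each point of $\mathsf Z_c$.

\emph{Step 2: $\chi_c\ge\chi_{c'}$ for regular $c<c'$.} Suppose that $G=\{\chi_c<\chi_{c'}\}$ is non-empty. It contains neither $0$ nor $1$, so $\chi=\max(\chi_c,\chi_{c'})$ belongs to $\mathcal X_c$ and $\chi'=\min(\chi_c,\chi_{c'})$ belongs to $\mathcal X_{c'}$. At any point, $\chi$ and $\chi'$ together have no more jumps than $\chi_c$ and $\chi_{c'}$. Comparing the other terms on $G$ gives
\begin{align*}
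\Phi_c(\chi_c)+\Phi_{c'}(\chi_{c'})-\Phi_c(\chi)-\Phi_{c'}(\chi')
&\ge\sigma\{s\in G,\ c\le\max D(s,t)<c'\}\\
&\quad+\sigma\{s\in G,\ c<\min D(s,t)\le c'\}.
\end{align*}
By Step 1, both sets on the right are $\sigma$-null.

Let $z=\min G\in(0,1)$ and consider $t<z<s$ close to $z$. Then $s\in G$, and both endpoints of $D(s,t)$ are close to $\delta(z)$. At $z$, either $\chi_c$ jumps down or $\chi_{c'}$ jumps up. In the first case $\delta(z)=c$ and $c<\delta(t)\le\max D(s,t)<c'$. In the second case $\delta(z)=c'$ and $c<\min D(s,t)\le\delta(t)<c'$. One of the two null sets thus contains an open rectangle, which contradicts full support.

\emph{Step 3: assembling the levels.} Write $m=m_x$. It is finite, because $\chi_c\equiv1$ for $c<\min\delta$ and $\chi_c\equiv-1$ for $c>\max\delta$. It agrees with $\delta$ at $0$ and $1$. By Step 2, for regular $c$,
\[
\chi_c(s)=1\ \text{ if }c<m(s),\qquad\chi_c(s)=-1\ \text{ if }c>m(s).
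\]
For regular $c\ne\delta(s)$ the function $\chi_c$ is constant near $s$. So $m\ge c$ near $s$ if $c<m(s)$, and $m\le c$ near $s$ if $c>m(s)$. Hence $m$ is continuous.

At $z\in\mathsf Z_c$ the function $\chi_c$ takes both values in every neighbourhood, and so $m(z)=c=\delta(z)$. If $m$ is non-constant on an interval, some $\chi_c$ jumps there, and the interval contains a point where $m=\delta$. Thus $m$ is a flattening.

Now let $c$ be regular and not a local extreme value of $m$. Near a point $s\notin\mathsf Z_c$ we have either $m\ge c$ or $m\le c$, so $m(s)\ne c$. Consequently $\{m=c\}=\mathsf Z_c$, and $\sgn(m-c)=\chi_c$ elsewhere. Banach's theorem and~\eqref{eq:layer} yield
\[
\TV(m)=\int_\R\{n(c)-2\ell(c)\}\,\rd c=\TV(\delta)-2x,\qquad\cE(m)=\int_\R W_{\ell(c)}(c)\,\rd c=\Gamma(x).
\]

\emph{Step 4: the remaining cases.} Let $\sigma$ be general and $0<x\le\xm$, and take $x_i\uparrow x$ with $0<x_i<x$. Let $\sigma_i$ be $\sigma$ plus $\epsilon_i$ times Lebesgue measure, where $\epsilon_i=0$ if $\sigma$ has full support and $\epsilon_i=1/i$ otherwise. Each weight increases by at most $\epsilon_i$. Apply~\eqref{eq:bathtub} for $\sigma_i$ to the choice~\eqref{eq:select} made for $\sigma$ and $x_i$. This shows that the function $\Gamma_i$ belonging to $\sigma_i$ satisfies $\Gamma_i(x_i)\le\Gamma(x_i)+\epsilon_ix_i$.

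Steps 1--3 for $\sigma_i\ge\sigma$ now give flattenings $m^{(i)}$ with
\[
\TV(m^{(i)})=\TV(\delta)-2x_i,\qquad\cE(m^{(i)})\le\Gamma(x)+\epsilon_ix.
\]
They are $1$-Lipschitz, so a subsequence converges uniformly to some $m$. Near a point where $m\ne\delta$, the functions in this subsequence eventually differ from $\delta$ and are therefore constant. So $m$ is a flattening. Lower semicontinuity of total variation and Fatou's lemma give~\eqref{eq:opt}.

Finally, let $\sigma$ have full support and let a flattening $m$ satisfy~\eqref{eq:opt}. Write $\TV(m)=\TV(\delta)-2x'$. Then $x\le x'\le\xm$, because $\TV(m)\ge|\delta(1)|=\TV(\delta)-2\xm$. Lemma~\ref{lem:lower} gives $\Gamma(x')\le\cE(m)\le\Gamma(x)$. As $0<p^*<\infty$ on $(0,\xm)$, we must have $x'=x$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:def}}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
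By Banach's theorem $\{\delta=c\}$ is finite for almost all $c$. Such a level is regular unless it is $\delta(0)$, $\delta(1)$ or a local extreme value. At a regular level, $n(c)$ is odd exactly when $c$ lies between $\delta(0)=0$ and $\delta(1)$. Hence $2\xm=\TV(\delta)-|\delta(1)|$, and~\eqref{eq:TV} gives the stated value. Banach's theorem on the intervals $[0,u]$ shows that the zeros $z_i$ are measurable in $c$. The weights are then measurable by Tonelli's theorem, and they are finite because $[z_1,z_n]^2$ is a compact subset of $(0,1)^2$.

Regard the excursions as the edges of a path with vertices $z_1,\dots,z_n$, so that families of non-adjacent excursions are matchings. Take matchings of least weight with $\ell-1$ and $\ell+1$ edges. Their symmetric difference has a component containing one more edge of the larger matching than of the smaller. Exchanging the edges in this component produces two matchings with $\ell$ edges and the same combined weight. So $2W_\ell\le W_{\ell-1}+W_{\ell+1}$, that is, $p_\ell\le p_{\ell+1}$.

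The first price is the smallest weight. Each set $\mathsf N_c\cap(z_i,z_{i+1})^2$ is open and contains points of the diagonal, since $D(s,s)=\{\delta(s)\}$. Its measure is therefore positive if $\sigma$ has full support.
\end{proof}

\subsection{Proofs from Section~\ref{sec:bounds}}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
By Lemma~\ref{lem:reduce} we have to minimize the deficit over couplings with $\P(I=J=1)=\theta$. Both quantities are affine under mixing of couplings.

Let $\theta\ge\theta_+$ and $x=\theta-\theta_+$. For any such coupling, with net flow $m$, Lemma~\ref{lem:pointwise} shows that the deficit is at least $\cE(m)$. By~\eqref{eq:flowTV} and Lemma~\ref{lem:lower}, $\cE(m)\ge\Gamma(x)$.

Conversely, take the flattening of Lemma~\ref{lem:exist}. By Lemma~\ref{lem:coupling} its coupling has $\P(I=J=1)\ge\theta$ and deficit at most $\Gamma(x)$. The $\delta$-coupling has $\P(I=J=1)=\theta_+$ and deficit zero. A mixture of the two has $\P(I=J=1)=\theta$ and deficit at most $\Gamma(x)$. This proves~\eqref{eq:main} for $\theta\ge\theta_+$.

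Replacing $B$ with $B^c$ changes $\theta$ into $|A|-\theta$ and $\theta_+$ into $\int_0^1\min(a',1-b')=|A|-\theta_-$. This proves~\eqref{eq:main} for $\theta\le\theta_-$. The deficit is never negative and can be zero at $\theta_-$ and at $\theta_+$, so mixtures settle the middle range.

The lower bound follows from $\rho_{\{g,-h\}}=-\rgh$, and mixtures give all values between the bounds. Under Assumption~\ref{as:2} the prices are positive, so $\Gamma(x)>0$ for $x>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
By Theorem~\ref{thm:bounds} the maximum can be sought among $\theta=\theta_++x$ with $0\le x\le\xm$. Since $p^*$ is non-decreasing, $\max_x\{\lambda x-\Gamma(x)\}=\int_0^{\xm}\{\lambda-p^*(y)\}_+\rd y$. This is the stated integral, because $p^*$ is a rearrangement of the prices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copulas}]
Here $\sigma$ has full support, $\xi=T_g(U)$ and $\eta=T_h(V)$. The deficit vanishes if and only if the continuous function $\min(s,t)-H(s,t)$ vanishes, that is, $\xi=\eta$ almost surely. This proves~(iii).

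Let $x=\theta-\theta_+>0$ and let $m^*$ be any flattening satisfying~\eqref{eq:opt}. By Lemmas~\ref{lem:coupling} and~\ref{lem:exist}, the $m^*$-coupling has $\P(I=J=1)=\theta$ and deficit $\Gamma(x)$, which is finite by Lemma~\ref{lem:reduce}. Consider any coupling with these two properties, and let $m$ be its net flow. We show that $m=m^*$ and that the two couplings have the same law.

Lemmas~\ref{lem:pointwise} and~\ref{lem:lower} give $\Gamma(x)\ge\cE(m)\ge\Gamma(x)$. By continuity and full support, \eqref{eq:pointwise} is an equality everywhere. Lemma~\ref{lem:lower} also applies to $(m+m^*)/2$. Therefore, again by continuity and full support, the convex function $\dist(\cdot,D(s,t))$ is affine between $m(s)$ and $m^*(s)$ for all $s,t\in(0,1)$.

Every net flow has the form $a(s)-\P(J=1,\xi\le s)$. Thus $m(s)$ and $m^*(s)$ lie in $[a(s)-|B|,a(s)]$, which is the range of $D_1(s,\cdot)$ on $[0,1]$. If they differed, some $t\in(0,1)$ would put $D_1(s,t)$ strictly between them. This is impossible, because $\dist(\cdot,D(s,t))$ has a kink at $D_1(s,t)$. So $m=m^*$, and equality in~\eqref{eq:pointwise} shows that $(\xi,\eta)$ has the same law in both couplings.

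Since $\TV(m)=\TV(\delta)-2x=\P(I\ne J)$, we have $\P(I\ne J\mid\xi)=|m'(\xi)|$. Together with $\E(I\mid\xi)=a'(\xi)$ and $\E(I-J\mid\xi)=m'(\xi)$, this fixes the law of $(\xi,I,J)$. Off the flat intervals $\eta=\xi$, so the whole law is determined there.

On a flat interval $(z,z')$ we have $I=J$, and for $s,t\in(z,z')$,
\[
H(s,t)-z=\sum_{i\in\{0,1\}}\P(z<\xi\le s,\ z<\eta\le t,\ I=J=i).
\]
Each summand is at most the corresponding minimum in~\eqref{eq:H}, and the sums agree. Each summand therefore equals that minimum, and the two couplings have the same law.

In particular, only one flattening satisfies~\eqref{eq:opt}. Parts~(i) and~(ii) now follow from Lemma~\ref{lem:exist}. For the convergence in~(i), note that the functions $m_x$ form a relatively compact family with a single limit point as $x\uparrow\xm$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:peak}]
Consider the first case. Regular levels between $\max\{\delta(0),\delta(1)\}$ and $\max\delta$ have one excursion, and the others have none. Its weight $\sigma\{\min D>c\}$ is non-increasing in $c$. Hence $\Gamma(x)$ is the integral of this weight over $(\max\delta-x,\max\delta)$, which equals $\cE(m)$ by~\eqref{eq:layer}. Also $\TV(m)=\TV(\delta)-2x$, so Lemma~\ref{lem:coupling} gives the claim. In the second case the weight is $\sigma\{\max D<c\}$, which is non-decreasing in $c$, and the same argument applies to the lowest levels.
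\end{proof}

\subsection{Proofs from Section~\ref{sec:appl}}

\begin{proof}[Proof of Proposition~\ref{prop:cos}]
The variable $\Omega_j(U)$ has quantile function $Q(t)=\sqrt2\sin\{\pi(t-1/2)\}$. The udp transformation of $\Omega_j$ is a zigzag with $j$ branches of slopes $\pm j$, the last of which increases. For even $j$, the interval $[0,1/2]$ carries $j/2$ branches. For odd $j$, it carries $(j-1)/2$ branches and the first half of the middle branch, which increases exactly when $j\equiv1\pmod4$. With $e=e_j$ and $f=e_k$, it follows that
\[
a'(t)=\tfrac12\{1+e\sgn(\tfrac12-t)\},\quad b'(t)=\tfrac12\{1+f\sgn(\tfrac12-t)\},\quad\delta(t)=\tfrac12(e-f)\min(t,1-t).
\]
Hence $4\theta_+-1=1-|e-f|$. For larger $\beta$, Corollary~\ref{cor:peak} gives the flat interval $(1/2-r,1/2+r)$, with $r$ as in~\eqref{eq:K}.

The event that $\xi$ lies in this interval and $I=1$ has probability $r$. Conditionally on it, $(\xi-1/2,\eta-1/2)$ is distributed as $(rq_e(S),rq_f(S))$ with $S$ uniform on $(-1,1)$. For $I=0$ the same holds with both signs changed. Elsewhere $\eta=\xi$. The deficit $\frac12\E[\{Q(\xi)-Q(\eta)\}^2]$ is therefore $K(\beta;e,f)$.

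Replacing $B$ with $B^c$ changes $(\beta,f)$ into $(-\beta,-f)$. Replacing $h$ with $-h$ changes $f$ into $-f$ and leaves $Q$ unchanged. Theorem~\ref{thm:bounds} now gives all the claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leg}]
(i) The udp transformations of $\Lambda_1$ and $\Lambda_2$ are $u$ and $|2u-1|$, as for $\Omega_1$ and $\Omega_2$. For $\beta\ge0$ the coupling of the previous proof is therefore optimal, with $e=1$, $f=0$ and $r=\beta/2$. Put $\xi_0=\xi-1/2$ and $\eta_0=\eta-1/2$. The quantile functions are $\sqrt3(2t-1)$ and $\sqrt5(3t^2-1)/2$, so $\rho_{12}^\Lambda=3\sqrt{15}\,\E\{\xi_0(\eta_0+\eta_0^2)\}$. By symmetry $\E(\xi_0\eta_0^2)=0$. Moreover $\E\{(\xi_0-\eta_0)^2\}=2r^3/3$, so $\E(\xi_0\eta_0)=1/12-r^3/3$. This gives the upper bound for $\beta\geq0$. The reflection $V\mapsto1-V$ changes the sign of $\beta$ only, and reflecting both variables changes the sign of $\rho^\Lambda_{12}$ only.

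(ii) The functions are symmetric about $1/2$, so $a'=b'=1/2$, both for $(g,h)$ and for $(g,-h)$. Hence $[\theta_-,\theta_+]=[0,1/2]=\Theta$.

(iii) Here $a=b$, so $\theta_+=1/2$. As $P_3(y)=(5y^3-3y)/2$ is odd, $a'(1-t)=1-a'(t)$, and thus $\theta_-=\int_0^{1/2}|2a'-1|$. The inequality $P_3(y)<-1/\sqrt5$ holds exactly for $y<-2/\sqrt5$. Hence $a'=1$ on $(0,t_0)$, where $t_0=1/2-1/\sqrt5$.

A value in $(-1/\sqrt5,0)$ has three preimages, with conditional probabilities proportional to $1/|P_3'|$. The three numbers $1/P_3'$ sum to zero, so the middle preimage has probability $1/2$. This preimage is positive, and therefore $a'\le1/2$ on $(t_0,1/2)$. Since $a(1/2)=(1-\sqrt{3/5})/2$, we obtain
\[
\theta_-=2t_0+\tfrac12-2a(\tfrac12)=\tfrac12-(2-\sqrt3)/\sqrt5 .
\]
The claim follows from Theorem~\ref{thm:bounds} with $\beta=4\theta-1$.
\end{proof}

\end{document}
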